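# A short proof of the multivariate McCormick composition theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Tsoukalas and Mitsos (J Glob Optim 59:633–662, 2014) construct convex/concave relaxations of a composite function $F\circ f$ with a multivariate outer function $F$. Their proof combines the convexity of a perturbation function with a rule for monotone compositions. This note proves their theorem in a few lines from the definition of convexity, without compactness or continuity assumptions: the two relaxations are the lower and upper boundaries of one convex set containing the graph of $F\circ f$. The underlying principle is classical, and compared with the textbook argument by partial minimization the gain is only one of economy. A direct proof of their subdifferential formula is also given. It applies at interior points of the domain, provided that the inner relaxations admit a value in the interior of the domain of $F$. Examples show that neither restriction can simply be dropped.

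**Keywords** Convex relaxation · McCormick relaxation · Composite functions · Global optimization · Subgradients

## 1 Introduction

Deterministic global optimization obtains bounds from convex/concave relaxations, i.e., from a convex function below and a concave function above a given function. McCormick [8] showed how to propagate such relaxations through a composition with a univariate outer function, and Mitsos et al. [9] did the same for their subgradients. Tsoukalas and Mitsos [12] extended both results to multivariate outer functions. Their main result, the composition theorem [12, Theorem 2], is in turn the basis of the differentiable relaxations of Khan et al. [7].

The proof in [12] introduces a perturbation function of $2m$ variables, where $m$ is the number of inner functions, and quotes its convexity from [1]. After a change of signs, the convex relaxation becomes a monotone convex function of convex functions, and a composition lemma from [6] is applied. Underestimation is checked separately, and the concave case is left to analogy.

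The shortest route that we know of uses instead the classical fact that minimizing a jointly convex function over some of its variables preserves convexity; see [10, Sect. 5], [1, Sect. 3.2.5], [4] and [3, Proposition 5.1]. In the same spirit, Cao and Khan [2] relax implicit functions by means of convex parametric programs. Written out in full, this route has four steps. One shows that feasible points can be averaged, bounds the objective at an average of (near-)minimizers, checks underestimation, and transfers the result to the concave case.

Herein, the inner and outer relaxations are treated alike, as constraints defining one convex set. Averaging is then needed only once, and all assertions of the theorem follow by taking infima and suprema. No auxiliary result is used.

The ingredients are not new. The convex set is the feasible set of the auxiliary variable method [11], whose connection with McCormick relaxations is explained in [12, Sect. 4]. Relaxing graphs rather than functions is customary in that setting, e.g., [5]. It is also well known that convex set-valued maps compose [3, Sect. 6] and that the lower boundary of a convex set is a convex function [10, Theorem 5.3]. Thus the proof below removes the machinery of [12], but relative to partial minimization it is a more economical arrangement of the same idea, and we claim no more than that.

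Section 2 contains the proof of the composition theorem and can be read on its own. Section 3 treats the subdifferential formula [12, Theorem 4] under two interiority assumptions. These are not stated in [12], but we show that the formula can fail without either one. Section 4 concludes.

## 2 Composition theorems

Inequalities between vectors are understood componentwise, as are convexity and concavity of vector-valued functions.

**Theorem 1** (Tsoukalas and Mitsos [12, Theorem 2]) *Let $Z\subset\mathbb R^n$ and $X\subset\mathbb R^m$ be nonempty convex sets, and let $g=F\circ f$ with $f:Z\to X$ and $F:X\to\mathbb R$. Assume that*

$$f^{cv}\le f\le f^{cc}\ \text{ on } Z,\qquad F^{cv}\le F\le F^{cc}\ \text{ on } X,$$

*where $f^{cv}:Z\to\mathbb R^m$, $F^{cv}:X\to\mathbb R$ are convex and $f^{cc}:Z\to\mathbb R^m$, $F^{cc}:X\to\mathbb R$ are concave. For $z\in Z$ put $S(z)=\{x\in X \mid f^{cv}(z)\le x\le f^{cc}(z)\}$ and*

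$$g^{cv}(z)=\inf_{x\in S(z)}F^{cv}(x),\qquad g^{cc}(z)=\sup_{x\in S(z)}F^{cc}(x). \tag{1}$$

*Then $g^{cv}\le g\le g^{cc}$ on $Z$, the function $g^{cv}$ is convex, and the function $g^{cc}$ is concave.*

*Proof* Let $K$ be the set of all $(z,x,t)\in Z\times X\times\mathbb R$ with

$$f^{cv}(z)\le x\le f^{cc}(z),\qquad F^{cv}(x)\le t\le F^{cc}(x).$$

It contains every point $(z,f(z),g(z))$. It is convex, because each inequality has a convex left side and a concave right side. Hence the sets $T(z)=\{t \mid (z,x,t)\in K\text{ for some }x\}$ satisfy, for $z,z'\in Z$ and $0<\theta<1$,

$$g(z)\in T(z),\qquad \theta\,T(z)+(1-\theta)\,T(z')\subset T\big(\theta z+(1-\theta)z'\big). \tag{2}$$

Now $T(z)$ is the union of the nonempty intervals $[F^{cv}(x),F^{cc}(x)]$ over $x\in S(z)$, so $\inf T(z)=g^{cv}(z)$ and $\sup T(z)=g^{cc}(z)$. The first relation in (2) therefore gives $g^{cv}\le g\le g^{cc}$. In the second, taking infima shows that $g^{cv}$ is convex, and taking suprema shows that $g^{cc}$ is concave. □

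In [12] the sets are also assumed compact and the functions continuous, and (1) is written with min and max. Theorem 1 contains that statement. Note that the values in (1) are finite even when they are not attained: $S(z)$ is nonempty and bounded, while $F^{cv}$ has an affine minorant and $F^{cc}$ an affine majorant (Lemma 1 below).

McCormick's univariate theorem follows without a distinction of cases. We write mid for the median of three numbers.

**Corollary 2** (McCormick [8]) *If $m=1$ in Theorem 1 and $x^{\min}$ minimizes $F^{cv}$ on $X$, then*

$$g^{cv}(z)=F^{cv}\big(\operatorname{mid}\{f^{cv}(z),f^{cc}(z),x^{\min}\}\big).$$

*Proof* The median $c$ is the point of $[f^{cv}(z),f^{cc}(z)]$ closest to $x^{\min}$, so it lies between $x^{\min}$ and any $x$ in the nonempty set $S(z)$. Thus $c\in S(z)$, and $F^{cv}(c)\le\max\{F^{cv}(x^{\min}),F^{cv}(x)\}=F^{cv}(x)$ by convexity. □

## 3 Subgradient propagation

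In [12] the subdifferential of $g^{cv}$ is derived from a duality lemma and the chain rule for monotone compositions in [6]. Cuong et al. [3, Sect. 5] obtain that chain rule, and a general formula for optimal value functions, from the calculus of normal cones. Below, a single subgradient of a perturbation function supplies both the multipliers and the subgradients of the inner relaxations. Obtaining multipliers in this way is standard [10, Sect. 29], as is giving each constraint its own copy of the variable. We quote only the following basic facts.

**Lemma 1** ([10, Theorems 6.2, 7.2, 10.1 and 23.4]) *A nonempty convex subset of $\mathbb R^k$ has a relative interior point. Let $p:\mathbb R^k\to[-\infty,+\infty]$ be convex, and finite at a relative interior point $u$ of $D=\{p<+\infty\}$. Then $p$ has a subgradient at $u$, and its restriction to $D$ is continuous at $u$.*

For a convex function $\varphi$ on $Z$, the set $\partial\varphi(\hat z)$ consists of all $s$ with $\varphi(z)\ge\varphi(\hat z)+s^T(z-\hat z)$ on $Z$. For a concave function the inequality is reversed. Sums run over $i=1,\dots,m$. For $\rho=(\rho^{cv},\rho^{cc})\ge0$ in $\mathbb R^{2m}$ let

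$$L(x,\rho,z)=F^{cv}(x)+\sum_i\rho_i^{cv}\big(f_i^{cv}(z)-x_i\big)+\sum_i\rho_i^{cc}\big(x_i-f_i^{cc}(z)\big).$$

Both sums are nonpositive for $x\in S(z)$, and so

$$d(\rho,z):=\inf_{x\in X}L(x,\rho,z)\le g^{cv}(z). \tag{3}$$

Let $\Lambda(z)$ be the set of maximizers of $d(\cdot,z)$ over $\rho\ge0$.

**Theorem 3** (cf. [12, Theorem 4]) *In the setting of Theorem 1, assume that*

1. *$\hat z\in\operatorname{int}Z$;*
2. *there are $z^0\in Z$ and $x^0\in S(z^0)\cap\operatorname{int}X$.*

*Then*

$$\partial g^{cv}(\hat z)=\Big\{\sum_i\big(\rho_i^{cv}s_i^{cv}-\rho_i^{cc}s_i^{cc}\big)\ \Big|\ \rho\in\Lambda(\hat z),\ s_i^{cv}\in\partial f_i^{cv}(\hat z),\ s_i^{cc}\in\partial f_i^{cc}(\hat z)\Big\}. \tag{4}$$

*Proof* By Lemma 1, all subdifferentials in (4) are nonempty. Fix $s\in\partial g^{cv}(\hat z)$. For $y=(y_1,\dots,y_m)\in(\mathbb R^n)^m$ and $r\in\mathbb R^m$, let $p(y,r)$ be the infimum of $F^{cv}(x)-s^T(z-\hat z)$ over all $(z,x)\in Z\times X$ with

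$$z+y_i\in Z,\qquad f_i^{cv}(z+y_i)\le x_i-r_i\le f_i^{cc}(z+y_i)\qquad\text{for all } i.$$

The objective and the constraints are jointly convex in $(z,x,y,r)$, so averaging feasible points shows that $p$ is convex. By the choice of $s$,

$$p(0,0)=\inf_{z\in Z}\{g^{cv}(z)-s^T(z-\hat z)\}=g^{cv}(\hat z).$$

Next we check that $p<+\infty$ near the origin. Replacing $(z^0,x^0)$ by its midpoint with $(\hat z,f(\hat z))$ preserves assumption 2 and ensures $z^0\in\operatorname{int}Z$. Put

$$x_i=r_i+\operatorname{mid}\{f_i^{cv}(z^0+y_i),\,f_i^{cc}(z^0+y_i),\,x_i^0\}.$$

The inner relaxations are continuous at $z^0$, so $x\to x^0$ as $(y,r)\to0$. Hence $(z^0,x)$ is feasible for all small $(y,r)$.

By Lemma 1, $p$ has a subgradient $(\sigma_1,\dots,\sigma_m,\mu)$ at the origin. Let $\rho_i^{cv}=\max\{\mu_i,0\}$ and $\rho_i^{cc}=\max\{-\mu_i,0\}$. Let $\varphi_i=f_i^{cv}$ if $\mu_i\ge0$ and $\varphi_i=f_i^{cc}$ otherwise, so that

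$$L(x,\rho,\hat z)=F^{cv}(x)+\sum_i\mu_i\big(\varphi_i(\hat z)-x_i\big).$$

For arbitrary $x\in X$ and $z,z^1,\dots,z^m\in Z$, the pair $(z,x)$ is feasible for $y_i=z^i-z$ and $r_i=x_i-\varphi_i(z^i)$. The subgradient inequality for $p$ thus gives

$$\big[L(x,\rho,\hat z)-g^{cv}(\hat z)\big]+\Big(\sum_i\sigma_i-s\Big)^T(z-\hat z)+\sum_i\Big[\mu_i\big(\varphi_i(z^i)-\varphi_i(\hat z)\big)-\sigma_i^T(z^i-\hat z)\Big]\ge0. \tag{5}$$

We vary one of $x,z,z^1,\dots,z^m$ at a time, keeping the remaining points of $Z$ at $\hat z$.

- Varying $x$ and using (3) gives $d(\rho,\hat z)=g^{cv}(\hat z)$ and $\rho\in\Lambda(\hat z)$. The first bracket therefore has infimum zero, and (5) remains true without it.
- Varying $z$ then gives $s=\sum_i\sigma_i$, since $\hat z$ is interior.
- Varying $z^i$ gives $\sigma_i\in\mu_i\,\partial\varphi_i(\hat z)$. For $\mu_i\ne0$ divide by $\mu_i$. For $\mu_i=0$, interiority forces $\sigma_i=0$.

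Hence $s$ belongs to the right side of (4), the subgradients with zero weight being chosen arbitrarily.

Conversely, let $s$ be an element of the right side, formed with some $\rho\in\Lambda(\hat z)$. We have just seen that the maximum of $d(\cdot,\hat z)$ is $g^{cv}(\hat z)$. By (3), for every $z\in Z$,

$$\begin{aligned}g^{cv}(z)\ge d(\rho,z)&=g^{cv}(\hat z)+\sum_i\rho_i^{cv}\big(f_i^{cv}(z)-f_i^{cv}(\hat z)\big)-\sum_i\rho_i^{cc}\big(f_i^{cc}(z)-f_i^{cc}(\hat z)\big)\\&\ge g^{cv}(\hat z)+s^T(z-\hat z).\end{aligned}$$

Thus $s\in\partial g^{cv}(\hat z)$. □

Note that assumption 2 holds whenever $X$ is a box and no $f_i$ is constant. Indeed, choose for each $i$ two points at which $f_i$ takes different values, and average the resulting $2m$ pairs $(z,f(z))$.

The next two examples have compact domains and continuous data, as required in [12]. Each violates exactly one assumption of Theorem 3.

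*Example 1* Let $Z=[-1,1]$, $\hat z=0$, $X=[0,1]$, $f=f^{cv}=f^{cc}=0$, $F(x)=F^{cv}(x)=-\sqrt x$ and $F^{cc}=0$. Then $g^{cv}=0$ and $\partial g^{cv}(0)=\{0\}$. With $c=\rho^{cc}-\rho^{cv}$ we have $d(\rho,0)=\min_{x\in[0,1]}(cx-\sqrt x)$. This is always negative and equals $-1/(4c)$ for $c\ge1/2$. Hence $\Lambda(0)$ is empty and (4) fails.

*Example 2* Let $Z=[0,1]$, $\hat z=0$, $X=[-1,1]$, $f=0$, $f^{cv}=-1$, $f^{cc}=1$ and $F=F^{cv}=F^{cc}=0$. Then $g^{cv}=0$ and $\partial g^{cv}(0)=(-\infty,0]$. Since $d(\rho,0)=-2\max\{\rho^{cv},\rho^{cc}\}$, we have $\Lambda(0)=\{0\}$, and the right side of (4) is only $\{0\}$.

## 4 Concluding remarks

The multivariate composition theorem amounts to the two relations in (2), which express that one set contains the graph of $g$ and is convex. Its proof needs no perturbation function, monotonicity, attainment of extrema or separate concave case. The box form of the inner constraints is not essential either: the proof is unchanged if they are replaced by any convex subset of $Z\times X$ containing the graph of $f$, with infinite values allowed in (1). A perturbation function enters only in the subdifferential formula, which we have proved under the two interiority assumptions of Theorem 3.
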